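\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,bm,times,enumerate,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\y}{{\bf y}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\inapp}{\noindent\textbf{Proof.} Given in the Appendix.\medskip}

\begin{document}

\title{Exact conditions for the propriety of the posterior of linear mixed models with skewed and heavy-tailed random effects and errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterise the propriety of the posterior in linear mixed models with improper priors when both the random effects and the residual errors may be skewed and heavy-tailed. The condition is a finite list of inequalities in the dimensions of sign-constrained polyhedra. It is necessary and sufficient for every random effects design and every sample, and it allows improper priors on the skewness parameters. Examples show that no condition based on ranks can replace it, and that the posterior can be proper on one open set of samples and improper on another. For light tails we also treat arbitrary parameterisations and skewness priors, which closes the gap in the theorem of Rubio (2015) for two-piece normal random effects.
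\\
\\
\noindent{\it keywords:} Improper priors; Polyhedra; Repeated observations; Skew-$t$; Two-piece distributions.
\end{abstract}

\section{Introduction}

A linear mixed model (LMM) with $r\geq0$ random factors describes a sample $\y\in\R^n$ through
\begin{equation}\label{LMM}
\y={\bf X}\bm\beta+{\bf Zu}+\bm\varepsilon,\qquad {\bf Zu}=\sum_{i=1}^r{\bf Z}_i{\bf u}_i .
\end{equation}
Here $\bm\beta\in\R^p$ contains the fixed effects, ${\bf u}_i\in\R^{q_i}$ contains the random effects of factor $i$, $q=q_1+\dots+q_r$, and $\bm\varepsilon$ contains the residual errors. The matrix ${\bf X}$ has rank $p$, and ${\bf Z}$ is arbitrary. If $\sigma_0$ is the scale of the errors and $\sigma_i$ that of factor $i$, a common default prior is
\begin{equation}\label{Prior}
\pi(\bm\beta,\sigma_0,\dots,\sigma_r)\propto\prod_{i=0}^r\sigma_i^{-2a_i-1}\exp(-b_i/\sigma_i^2),\qquad a_i\in\R,\quad b_i\geq0 .
\end{equation}
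This prior is improper, so one has to check that the marginal likelihood $m(\y)$ is finite.

For normal errors and random effects, \cite{HC96} and \cite{S01} studied this question. Let ${\bf P}$ be the orthogonal projection onto the column space $\operatorname{col}({\bf X})$, let $t=\operatorname{rank}\{({\bf I}-{\bf P}){\bf Z}\}$, and let $\text{SSE}$ be the squared distance from $\y$ to $\operatorname{col}({\bf X}:{\bf Z})$. When $2b_0+\text{SSE}>0$, the sufficient conditions of \cite{S01} are that, for $i=1,\dots,r$,
\begin{equation}\label{Sun}
a_i<b_i=0\ \text{ or }\ b_i>0,\qquad q_i+2a_i>q-t,\qquad n-p+2a_0+2\sum_{k=1}^r\min(0,a_k)>0 .
\end{equation}
They are not necessary in general; see also \cite{RH12}, and \cite{RR23} for generalised LMM. \citet[Theorem 1]{R15} kept the normal errors and took two-piece normal random effects, with proper priors on the skewness parameters. Under boundedness assumptions on the parameterisation, he showed that (\ref{Sun}) and a moment condition on those priors are sufficient, and he gave a different set of necessary conditions.

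Later work has relaxed the normality of the errors. \cite{RG16} and \cite{RY17} consider skewed errors without random effects. \cite{RS18}, extending \cite{FOS97}, give sufficient conditions for LMM whose errors are two-piece scale mixtures of normals. They require $\text{SSE}>0$, a proper marginal prior for ${\bf u}$, and proper priors on the shape parameters. \cite{CH26} study Gibbs samplers for LMM with heavy tails at both levels under proper priors. We know of no necessary and sufficient condition that allows skewness or heavy tails at both levels under the prior (\ref{Prior}).

This paper provides one. Section \ref{Main} contains the main result, a finite criterion that applies to every sample and covers two-piece normal, two-piece Student-$t$, skew-normal and skew-$t$ distributions, with proper or improper priors on the skewness. In Section \ref{Arbitrary} we remove, for light tails, all assumptions on the parameterisation and on the skewness priors, and we deduce the exact form of the theorem of \cite{R15}. Section \ref{Consequences} shows how signs, tails and ties enter the criterion. Section \ref{Discussion} discusses the scope of the results.

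\section{Skewed and heavy-tailed random effects and errors}\label{Main}

We write $f\asymp g$ when $f/g$ lies between two positive constants, and we put $z_+=\max(z,0)$ and $\infty\cdot0=0$. A family of densities $g(\cdot\vert\gamma)$, $\gamma\in\Gamma$, on $\R$ will be called a \emph{two-scale family} with \emph{tail indices} $\nu^+,\nu^-\in(0,\infty]$ if there are positive measurable functions $w^+(\gamma)$ and $w^-(\gamma)$ such that, with $H=\max(w^+,w^-)$,
\begin{equation}\label{TwoScale}
H(\gamma)\,g\big(\pm w^\pm(\gamma)z\,\big\vert\,\gamma\big)\asymp(1+z)^{-\nu^\pm-1},\qquad z\geq0,\quad\gamma\in\Gamma .
\end{equation}
For an infinite index, (\ref{TwoScale}) means that the upper bound holds with every finite index, and that the left-hand side is bounded away from zero for $z\leq1$. The main examples are the following.

\begin{enumerate}[(i)]
\item Two-piece densities \citep{AGQ05}, which equal $2f(z/w^\pm)/(w^++w^-)$ for $\pm z\geq0$. The indices are infinite if $f$ is normal, logistic or Laplace, and they equal $\nu$ if $f$ is the Student-$t$ density $\mathsf t_\nu$. The functions $w^+,w^-$ are called $a,b$ in \cite{R15}. Symmetric distributions correspond to $w^\pm\equiv1$.

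\item The skew-normal density $2\phi(z)\Phi(\gamma z)$ \citep{A85}, with infinite indices and $w^\pm=1/\{1+(\mp\gamma)_+\}$. To check this, let $\gamma\geq0$ and $z\geq0$. Then $g(z\vert\gamma)\asymp\phi(z)$, while $g(-w^-z\vert\gamma)=2\phi(z_1)\Phi(-z_2)$ with $z_1,z_2\geq0$ and $z_1+z_2=z$.

\item The skew-$t$ density $2\mathsf t_\nu(z)\mathsf T_{\nu+1}\big(\gamma z\sqrt{(\nu+1)/(\nu+z^2)}\big)$ \citep{AC03}, where $\mathsf T$ is the Student-$t$ distribution function. It has indices $\nu$ and the same $w^\pm$ as in (ii). Indeed, for $\gamma,z\geq0$, the density at $-z$ is of order $[(1+z)\{1+\gamma z/(1+z)\}]^{-\nu-1}=\{1+(1+\gamma)z\}^{-\nu-1}$.
\end{enumerate}

Put ${\bf u}_0=\bm\varepsilon$ and $q_0=n$. Given two-scale families $g_0,\dots,g_r$, we consider the hierarchical structure
\begin{equation}\label{Hierarchy}
u_{ik}\vert\sigma_i,\gamma_i\stackrel{ind.}{\sim}\sigma_i^{-1}g_i(\,\cdot\,/\sigma_i\vert\gamma_i),\qquad\gamma_i\sim\pi_i,\qquad k=1,\dots,q_i,\quad i=0,\dots,r .
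\end{equation}
The full prior is the product of (\ref{Prior}) and the nonzero $\sigma$-finite measures $\pi_i$. For a component without a skewness parameter, $\pi_i$ is a point mass. We call $x_i^\pm=\sigma_iw_i^\pm(\gamma_i)$ the \emph{side scales}, and we put $h_i=\sigma_iH_i(\gamma_i)$ and $\rho_i=w_i^+/w_i^-$. In this section we make two assumptions for each $i$.

\begin{enumerate}
\item[(A1)] The parameterisation is of type (M), meaning $H_i\asymp1$, or of type (G), meaning $w_i^+w_i^-\asymp1$.
\item[(A2)] There are $B_i\geq1$ and $c_i^\pm\in(-\infty,\infty]$ such that
\[
\pi_i\{\gamma:\ |\log\rho_i(\gamma)\mp z|\leq B_i\}\asymp\exp(-c_i^\pm z),\qquad z\geq0 .
\]
For $c_i^\pm=\infty$ this means that the upper bound holds with every finite exponent and that the left-hand side is positive at $z=0$.
\end{enumerate}

Type (M) includes symmetric distributions, examples (ii) and (iii), and the $\epsilon$-skew parameterisation $w^\pm=1\mp\gamma$ \citep{MH00}. Type (G) includes the inverse scale factors $w^\pm=\gamma^{\pm1}$ \citep{FS98}. In (A2), a point mass has $c^\pm=\infty$. The uniform prior on the skewness measure $(\rho-1)/(\rho+1)$, proposed by \cite{RS14}, has $c^\pm=1$. The prior is improper when $\min(c^+,c^-)\leq0$. For instance, with inverse scale factors, $\pi(\gamma)\propto1/\gamma$ has $c^\pm=0$ and $\pi(\gamma)\propto1$ has $c^\pm=\mp1/2$.

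The prior enters our criterion through the following functions of ${\bf z}=(z^+,z^-)\in\R^2$. Let $\tau_i({\bf z})=\max(z^+,z^-)$ for type (M) and $\tau_i({\bf z})=(z^++z^-)/2$ for type (G). Let $\bar b_i=0$ if $b_i=0$ and $\bar b_i=\infty$ if $b_i>0$. Define
\[
\psi_i({\bf z})=2a_i\tau_i({\bf z})+\bar b_i\{-\tau_i({\bf z})\}_++c_i^+(z^+-z^-)_++c_i^-(z^--z^+)_+ .
\]

The design and the data enter through a finite family of polyhedra. Let $d=p+q$ and $\bt=(\bm\beta,{\bf u})\in\R^d$, and regard ${\bf u}_0=\y-{\bf X}\bm\beta-{\bf Zu}$ as a function of $\bt$. Let $E$ be the set of triples $j=(i,k,\pm)$ with $0\leq i\leq r$ and $1\leq k\leq q_i$, and put $\ell_j(\bt)=\pm u_{ik}$. For such a triple we abbreviate $\nu_j=\nu_i^\pm$, $x_j=x_i^\pm$, and so on. For $T\subseteq E$ define
\[
F_{\y}(T)=\{\bt:\ \ell_j(\bt)\leq0\text{ for all }j\notin T\},\qquad D_{\y}(T)=\dim F_{\y}(T),
\]
with $\dim\emptyset=-\infty$. Thus $T$ lists the signs that the residuals and the random effects are allowed to take. We write $F_{\bf 0}$ and $D_{\bf 0}$ for the same objects when $\y$ is replaced by ${\bf 0}$. Note that $D_{\y}(E)=d$, and that $D_{\bf 0}(\emptyset)=0$ because ${\bf X}$ has rank $p$.

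A \emph{test pair} consists of vectors $\bxi=(\xi_i^+,\xi_i^-)_{i=0}^r$ and $\bet=(\eta_j)_{j\in E}$, with entries in $\{-1,0,1\}$, such that $\eta_j\geq\xi_j$ for all $j\in E$. Its \emph{exponent} is
\begin{eqnarray}\label{Psi}
\Psi(\bxi,\bet)&=&\sum_{i=0}^r\big\{q_i\max(\xi_i^+,\xi_i^-)+\psi_i(\bxi_i)\big\}+\sum_{j\in E}(\nu_j+1)(\eta_j-\xi_j)\notag\\
&&-\,D_{\bf 0}(\{j:\eta_j=1\})+d-D_{\y}(\{j:\eta_j\geq0\}),
\end{eqnarray}
which belongs to $(-\infty,\infty]$.

\begin{theorem}\label{ThMain}
Consider the LMM (\ref{LMM}) with the structure (\ref{Prior}) and (\ref{Hierarchy}), and assume (A1) and (A2). For every $\y\in\R^n$, the posterior is proper if and only if $\Psi(\bxi,\bet)>0$ for all test pairs with $\bxi\neq{\bf 0}$.
\end{theorem}

\inapp

A test pair describes a region in which the side scales $x_i^\pm$ are of order $R^{\xi_i^\pm}$, with $R$ large. An index with $\eta_j>\xi_j$ marks a residual or a random effect that is treated as an outlier. The region contributes at least a constant multiple of $R^{-\Psi}$ to $m(\y)$. The theorem says that these finitely many regions decide the propriety of the posterior. Each dimension in (\ref{Psi}) can be found by linear programming. With light tails, only the pairs with $\eta_j=\xi_j$ for all $j$ need to be checked.

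The proofs in \cite{R15} bound the skewed density above and below by normal densities. Those bounds move apart as the distribution becomes one-sided, and this is where the signs in $F_{\y}(T)$ matter. As a simple illustration, take $r=0$, ${\bf X}={\bf 1}_n$, and $\epsilon$-skew errors with $\pi_0(\gamma)\propto1/(1-\gamma^2)$, so that $c_0^\pm=0$. The pair with $\bxi_0=(0,-1)$ and $\eta_j=\xi_j$ has $\Psi=0$. The posterior is therefore improper for every sample, in agreement with the result of \cite{RS14} on the Jeffreys prior.

For type (M), assumption (A2) is needed only for improper skewness priors.

\begin{remark}\label{RemM}
If component $i$ is of type (M) and $\pi_i$ is any proper prior, then Theorem \ref{ThMain} holds with $c_i^\pm=\infty$, whether or not $\pi_i$ satisfies (A2).
\end{remark}

\inapp

\section{Arbitrary parameterisations and skewness priors}\label{Arbitrary}

We now drop (A1) and (A2). The answer must then involve an integral with respect to the $\pi_i$. For ${\bf v}\in(0,\infty)^E$ put $T_s=\{j:v_j\geq s\}$ and
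\begin{equation}\label{Omega}
\Omega({\bf v})=\exp\left\{\int_1^\infty D_{\bf 0}(T_s)\frac{ds}{s}-\int_0^1\big[d-D_{\y}(T_s)\big]\frac{ds}{s}\right\}.
\end{equation}
This function vanishes exactly when $F_{\y}(T_1)$ is empty. Otherwise it is a monomial in the $v_j$, whose exponents are determined by the ordering of the numbers $v_j$ and $1$. Let $\mu_i$ be the measure $\sigma_i^{-2a_i-1}d\sigma_i\,\pi_i(d\gamma_i)$, restricted to $\sigma_i\geq1$ if $b_i>0$, and let ${\bf x}=(x_j)_{j\in E}$.

\begin{theorem}\label{ThInt}
Consider the LMM (\ref{LMM}) with the structure (\ref{Prior}) and (\ref{Hierarchy}), and suppose that all tail indices are infinite. For any parameterisations, any priors $\pi_i$ and every $\y\in\R^n$, the posterior is proper if and only if
\[
{\mathcal I}=\int\Omega({\bf x})\prod_{i=0}^rh_i^{-q_i}\;d\mu_0\cdots d\mu_r<\infty .
\]
\end{theorem}

\inapp

In the model of \cite{R15} this test can be carried out completely. For $I\subseteq\{1,\dots,r\}$, let ${\bf Z}_I$ consist of the blocks ${\bf Z}_i$, $i\in I$, and let $t_I=\operatorname{rank}\{({\bf I}-{\bf P}){\bf Z}_I\}$.

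\begin{theorem}\label{ThTPN}
Suppose that the errors are normal, that $2b_0+\text{SSE}>0$, and that the $\pi_i$ are proper. Let the random effects be two-piece normal in any parameterisation, or follow any other two-scale families with infinite tail indices. The posterior is proper if and only if the following conditions hold:
\begin{enumerate}[(a)]
\item $a_i<b_i=0$ or $b_i>0$, for each $i\geq1$;
\item $t_I+2\sum_{i\in I}a_i>0$ for each nonempty $I\subseteq\{1,\dots,r\}$;
\item $n-p+2a_0+2\sum_{i=1}^r\min(0,a_i)>0$;
\item for each $i\geq1$, $\int H_i^{2a_i}d\pi_i<\infty$ if $a_i<0$, and $\int(-\log H_i)_+\,d\pi_i<\infty$ if $a_i=0$.
\end{enumerate}
\end{theorem}

\inapp

Since $t_I\geq\sum_{i\in I}q_i-(q-t)$, conditions (a)--(c) follow from (\ref{Sun}). \cite{R15} assumes that $H_i$ is bounded away from zero, which makes (d) automatic. His moment condition $\int H_i^{2a_i}d\pi_i<\infty$ can therefore be omitted. That condition fails, for example, whenever $a_i\geq1$ and inverse scale factors are combined with the uniform prior on the skewness measure.

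\section{The role of signs, tails and ties}\label{Consequences}

The design enters Theorem \ref{ThTPN} only through ranks, and the sample only through $\text{SSE}$. Both features are lost outside that setting. We first allow an improper prior on the skewness.

\begin{corollary}\label{CorSigns}
Let $r=1$ and $b_1>0$, let the errors be normal, and suppose that $2b_0+\text{SSE}>0$. Let the random effects be of type (G), with both tail indices equal to $\nu\in(0,\infty]$, and let $\pi_1$ satisfy (A2). Put $c=\min(c_1^+,c_1^-)$ and, with $J$ ranging over the subsets of $\{1,\dots,q\}$,
\[
d_J=\dim\{{\bf u}:\ {\bf Zu}\in\operatorname{col}({\bf X}),\ u_k\geq0\text{ for }k\notin J\},\qquad
\kappa=\min_J\{q-d_J+2(\nu+1)|J|\}.
\]
The posterior is proper if and only if
\[
t+2a_1>0,\qquad\kappa+2c>0,\qquad n-p+2a_0+2\min(0,a_1,c)>0 .
\]
\end{corollary}

\inapp

Take a one-way layout with an intercept, two groups and $n\geq3$. Use $a_0=0$, $a_1=b_1=1$, and inverse scale factors with $\pi_1(\gamma)\propto1$, so that $c=-1/2$. Then $\kappa=1$ and the posterior is improper. If one column of ${\bf Z}$ is multiplied by $-1$, then $\kappa=2$ and the posterior is proper. This operation preserves the rank of every submatrix of $({\bf X}:{\bf Z}:\y)$, so no criterion based on ranks is possible. The tails of the random effects also matter. If ${\bf Z}$ has $q$ identical columns outside $\operatorname{col}({\bf X})$, then $\kappa=\min(q,2\nu+3)$.

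With skewed errors, it need not be true that the posterior is proper for almost every sample or for almost none. This happens even with normal tails and a proper prior on the skewness.

\begin{remark}\label{RemOpen}
Let $y_{kl}=(\beta+u_k)z_l+\varepsilon_{kl}$ for $k=1,\dots,q$ and $l=1,\dots,4$, where $q\geq3$ and ${\bf z}=(1,1,-1,-1)$. Take normal random effects with $a_1=-1/2$ and $b_1=0$. Take two-piece normal errors with inverse scale factors, $a_0=1$, $b_0=0$, and the uniform prior on the skewness measure. The posterior is improper if all the $y_{kl}$ are positive. It is proper if $y_{11},y_{13}>0$ and $y_{12},y_{14}<0$.
\end{remark}

\inapp

Rounded data often contain ties, so it is useful that Theorem \ref{ThMain} has no exceptional samples. \cite{FS99} showed that ties can destroy the posterior in location-scale models with Student-$t$ errors. For the one-way random effects model we obtain the exact thresholds.

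\begin{corollary}\label{CorTies}
Let $y_{kl}=\beta+u_k+\varepsilon_{kl}$, with $q$ nonempty groups, normal random effects, $a_0=b_0=b_1=0$ and $a_1=-1/2$. Let the errors be Student-$t$, skew-$t$ or $\epsilon$-skew two-piece $t$ with $\nu$ degrees of freedom, and let $\pi_0$ be proper. Let $n^*$ be the sum over the groups of the largest multiplicity of a value within the group, and let $n^\circ$ be the largest multiplicity in the whole sample. The posterior is proper if and only if
\[
q\geq3,\qquad\nu(n-n^*)>n^*-q,\qquad\nu(n-n^\circ)>n^\circ-2 .
\]
\end{corollary}

\inapp

\section{Discussion}\label{Discussion}

For the usual skewed and heavy-tailed families, the propriety of the posterior of an LMM is decided by the signs that the residuals and the random effects can take. The criterion also decides which moments of the scales exist, since multiplying the posterior by $\sigma_i^k$ replaces $a_i$ by $a_i-k/2$.

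The results have some limits. The tail indices are fixed, and the errors and random effects are conditionally independent with bounded densities. We therefore do not cover the unknown tail parameters, dependent random effects and censored observations for which \cite{RS18} give sufficient conditions. With finite tail indices we need (A1), together with (A2) or Remark \ref{RemM}. Finally, the number of test pairs to be checked is exponential in $r$ for light tails, and in $n+q$ for heavy tails. Structured designs allow large reductions, as in Section \ref{Consequences}, but we do not claim an efficient algorithm in general.

\section*{Appendix}

Constants may depend on the model, the prior and $\y$, but not on the parameters. We use $C$ for large constants and $c_*$ for small positive ones. The marginal likelihood $m(\y)$ is the prior integral of $L(\bs,\bg)=\int f(\bt\vert\bs,\bg)\,d\bt$, where, by (\ref{TwoScale}),
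\begin{equation}\label{Joint}
f(\bt\vert\bs,\bg)=\prod_{i=0}^r\prod_{k=1}^{q_i}\frac1{\sigma_i}g_i\Big(\frac{u_{ik}}{\sigma_i}\Big\vert\gamma_i\Big)
\asymp\prod_{i=0}^rh_i^{-q_i}\prod_{j\in E}\Big(1+\frac{\ell_j(\bt)_+}{x_j}\Big)^{-\nu_j-1}.
\end{equation}
If $\nu_j=\infty$, the upper bound holds with any finite index in its place, and the lower bound holds with the $j$th factor replaced by the indicator of $\{\ell_j(\bt)\leq x_j\}$.

We compare $f$ with mixtures of indicators of the polytopes
\[
P({\bf v})=\{\bt:\ \ell_j(\bt)\leq v_j\text{ for all }j\in E\},\qquad{\bf v}\in(0,\infty)^E,
\]
in the spirit of Khinchine's representation of unimodal densities. The reduction to finitely many directions follows the power counting idea of \cite{W60} and \cite{H66}, with a signed version of the level set decomposition in \cite{L83}.

\subsection*{A volume estimate}

We use the error bound of \cite{H52}: if a polyhedron $Q=\{\bt:\lambda_j(\bt)\leq0\text{ for all }j\}$, defined by finitely many affine functions, is nonempty, then there is $C$ such that $\operatorname{dist}(\bt,Q)\leq C\max_j\lambda_j(\bt)_+$ for all $\bt$. Let $V({\bf v})$ be the volume of $P({\bf v})$.

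\begin{lemma}\label{Volume}
There are $C,K_0\geq1$, depending only on $({\bf X},{\bf Z},\y)$, such that for all ${\bf v}\in(0,\infty)^E$ and $K\geq K_0$,
\[
\Omega({\bf v})\leq C\,V(K{\bf v})\qquad\text{and}\qquad V({\bf v})\leq C\,\Omega(K{\bf v}).
\]
\end{lemma}

\noindent\textbf{Proof.} Let $\ell_j^0$ be the linear part of $\ell_j$. In Steps 1--3 we assume that $F_{\y}(T_1)\neq\emptyset$.

\emph{Step 1: a product formula.} Put $D(s)=D_{\y}(T_s)$ for $s\leq1$ and $D(s)=D_{\bf 0}(T_s)$ for $s>1$. The set $F_{\y}(T_1)$ contains a translate of $F_{\bf 0}(T_1)$. Hence $D$ is a non-increasing, left-continuous step function, equal to $d$ for small $s$ and to $0$ for large $s$. Let $s_l=\max\{s:D(s)\geq l\}$ for $l=1,\dots,d$. Then $D(s)=\#\{l:s_l\geq s\}$, and (\ref{Omega}) gives
\[
\Omega({\bf v})=s_1s_2\cdots s_d .
\]

\emph{Step 2: an inscribed simplex.} For every $T\subseteq E$ fix, independently of ${\bf v}$, a finite set $G_{\y}(T)\subseteq F_{\y}(T)$ with the same affine hull and a finite set $G_{\bf 0}(T)\subseteq F_{\bf 0}(T)$ with the same linear span. Let $R\geq1$ bound all the $|\ell_j|$ and $|\ell_j^0|$ on all these sets. Take $\bt_0\in G_{\y}(T_1)$. Choose successively linearly independent vectors $\bm\delta_1,\dots,\bm\delta_d$ with
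\[
\bm\delta_l\in G_{\bf 0}(T_{s_l})\ \text{ if }s_l>1,\qquad\bm\delta_l\in G_{\y}(T_{s_l})-\bt_0\ \text{ if }s_l\leq1 .
\]
This is possible because the $l$th set spans a space of dimension $D(s_l)\geq l$.

For $\bt\in G_{\y}(T_s)$ we have $s\,\ell_j(\bt)\leq Rv_j$ for every $j$, since either $v_j\geq s$ or $\ell_j(\bt)\leq0$. Likewise $s\,\ell^0_j(\bt)\leq Rv_j$ for $\bt\in G_{\bf 0}(T_s)$. In particular $\ell_j(\bt_0)\leq Rv_j$. Now
\[
\ell_j(\bt_0+s_l\bm\delta_l)=\ell_j(\bt_0)+s_l\ell_j^0(\bm\delta_l)=(1-s_l)\ell_j(\bt_0)+s_l\ell_j(\bt_0+\bm\delta_l).
\]
The first expression if $s_l>1$, and the second if $s_l\leq1$, shows that this is at most $2Rv_j$. So $P(2R{\bf v})$ contains the simplex with vertices $\bt_0$ and $\bt_0+s_l\bm\delta_l$, whose volume is $|\det(\bm\delta_1,\dots,\bm\delta_d)|\,\Omega({\bf v})/d!$. The determinant belongs to a fixed finite set of nonzero numbers. Therefore $\Omega({\bf v})\leq CV(2R{\bf v})$.

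\emph{Step 3: a circumscribed box.} The set $T^l=\{j:v_j>s_l\}$ equals $T_s$ for $s$ slightly larger than $s_l$. Put $Q_l=F_{\y}(T^l)$ if $s_l<1$, and $Q_l=\bt_0+F_{\bf 0}(T^l)$ if $s_l\geq1$. Then $\bt_0\in Q_l$, and $\dim Q_l\leq l-1$ by the maximality of $s_l$.

Let $\bt\in P({\bf v})$ and $j\notin T^l$. Then $\ell_j(\bt)\leq s_l$. If $s_l\geq1$, we also have $\ell_j^0(\bt-\bt_0)\leq s_l+R\leq(1+R)s_l$. Hoffman's bound, applied to finitely many polyhedra, gives $\operatorname{dist}(\bt,Q_l)\leq Cs_l$ in both cases.

For $l=d,d-1,\dots,1$, choose a unit vector ${\bf o}_l$ orthogonal to $Q_l-\bt_0$ and to ${\bf o}_{l+1},\dots,{\bf o}_d$. Together these span at most $(l-1)+(d-l)<d$ dimensions, so the choice is possible. The ${\bf o}_l$ form an orthonormal basis, and $|{\bf o}_l^\top(\bt-\bt_0)|\leq Cs_l$ on $P({\bf v})$. Hence $V({\bf v})\leq(2C)^d\,\Omega({\bf v})$.

\emph{Step 4: general ${\bf v}$.} If $F_{\y}(T_1)$ is empty then $\Omega({\bf v})=0$. So the first inequality of the lemma holds for all ${\bf v}$ when $K\geq2R$.

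For each $T$ with $F_{\y}(T)=\emptyset$, the linear programme $\inf_{\bt}\max_{j\notin T}\ell_j(\bt)$ is bounded below. Its value is therefore attained, and so it is positive. Let $\epsilon_0\in(0,1]$ be a lower bound for these finitely many values, and let $K\geq1/\epsilon_0$. If $P({\bf v})$ is empty, the second inequality is trivial. Otherwise put $T=\{j:Kv_j\geq1\}$. A point of $P({\bf v})$ satisfies $\ell_j<\epsilon_0$ for all $j\notin T$, so $F_{\y}(T)\neq\emptyset$. Step 3 then applies to $K{\bf v}$, and $V({\bf v})\leq V(K{\bf v})\leq C\Omega(K{\bf v})$.\hfill$\square$

\subsection*{Proof of Theorem \ref{ThMain}}

Exponentials of vectors, and sums of a vector and a scalar, are taken coordinatewise. We write $\bet\geq\bxi$ if $\eta_j\geq\xi_j$ for all $j\in E$. For an integer vector $\bet$, (\ref{Omega}) becomes
\begin{equation}\label{Lattice}
-\log\Omega(e^{\bet})=\sum_{l\geq1}\big[-D_{\bf 0}(\{j:\eta_j\geq l\})+d-D_{\y}(\{j:\eta_j>-l\})\big].
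\end{equation}
For a test pair this is the second line of (\ref{Psi}). We extend $\Psi$ to all integer pairs with $\bet\geq\bxi$ by putting (\ref{Lattice}) in place of that line. For $A>0$, let $\nu_{j,A}$, $\psi_{i,A}$ and $\Psi_A$ be obtained by replacing every infinite value among the $\nu_j$, $c_i^\pm$ and $\bar b_i$ by $A$.

\emph{Step 1: cells.} For $\bxi\in{\mathbb Z}^{2(r+1)}$ define
\[
{\mathcal C}(\bxi)=\big\{(\bs,\bg):\ |\log\sigma_i-\tau_i(\bxi_i)|\leq1,\ \ |\log\rho_i(\gamma_i)-(\xi_i^+-\xi_i^-)|\leq B_i,\ \ i=0,\dots,r\big\}.
\]
These cells cover the parameter space: first choose the difference $\xi_i^+-\xi_i^-$, and then add a common integer to $\xi_i^+$ and $\xi_i^-$. By (A1), $\tau_i(\log x_i^+,\log x_i^-)-\log\sigma_i$ is bounded. Moreover $\log x_i^+-\log x_i^-=\log\rho_i$, and the map ${\bf z}\mapsto(\tau_i({\bf z}),z^+-z^-)$ has a Lipschitz inverse. So there is $C_1\geq1$, independent of $\bxi$, such that
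\begin{equation}\label{Cell}
C_1^{-1}e^{\xi_i^\pm}\leq x_i^\pm\leq C_1e^{\xi_i^\pm}\qquad\text{on }{\mathcal C}(\bxi).
\end{equation}
In particular, each point lies in a bounded number of cells. If $b_i>0$, then $\exp(-b_i/\sigma^2)$ is at most $C_A\min(1,\sigma)^A$, and it is bounded away from zero for $\sigma\geq e^{-1}$. Together with (A2), this shows that the prior mass $\Pi(\bxi)$ of ${\mathcal C}(\bxi)$ satisfies, for every $A$,
\begin{equation}\label{Mass}
c_*\exp\Big\{-\sum_i\psi_i(\bxi_i)\Big\}\leq\Pi(\bxi)\leq C_A\exp\Big\{-\sum_i\psi_{i,A}(\bxi_i)\Big\}.
\end{equation}

\emph{Step 2: necessity.} Suppose that a test pair has $\bxi\neq{\bf 0}$ and $\Psi(\bxi,\bet)\leq0$. All the terms of (\ref{Psi}) are then finite. In particular, $\eta_j=\xi_j$ if $\nu_j=\infty$, and $\tau_i(\bxi_i)\geq0$ if $b_i>0$. Fix an integer $k_1$ with $e^{k_1}\geq C_1K_0$, and consider the cells ${\mathcal C}(k\bxi+k_1)$ for $k=1,2,\dots$

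On such a cell, $x_j\geq K_0e^{k\xi_j}$ by (\ref{Cell}). Hence $\ell_j(\bt)/x_j\leq e^{k(\eta_j-\xi_j)}$ for $\bt\in P(K_0e^{k\bet})$, and (\ref{Joint}) gives
\[
L(\bs,\bg)\geq c_*\exp\Big\{-k\sum_iq_i\max(\xi_i^+,\xi_i^-)-k\sum_j(\nu_j+1)(\eta_j-\xi_j)\Big\}\,V(K_0e^{k\bet}).
\]
By Lemma \ref{Volume} and (\ref{Lattice}), $V(K_0e^{k\bet})\geq c_*\Omega(e^{k\bet})=c_*\Omega(e^{\bet})^k$. Also, $\psi_i(k\bxi_i+k_1)=k\psi_i(\bxi_i)+2a_ik_1$. By (\ref{Mass}), the $k$th cell contributes at least $c_*e^{-k\Psi(\bxi,\bet)}\geq c_*$ to $m(\y)$. The vectors $k\bxi+k_1$ are distinct and the cells have bounded overlap, so $m(\y)=\infty$.

\emph{Step 3: an upper bound for $m(\y)$.} For $\alpha>0$, real $\ell$ and integer $\xi$,
\[
(1+\ell_+e^{-\xi})^{-\alpha}\leq e^{\alpha}\sum_{\eta\in{\mathbb Z},\ \eta\geq\xi}e^{-\alpha(\eta-\xi)}\,{\bf 1}(\ell\leq e^\eta),
\]
as is seen from the first nonzero term of the sum. Apply this to each factor in (\ref{Joint}), use (\ref{Cell}), and integrate over $\bt$. On ${\mathcal C}(\bxi)$ we obtain
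\[
L(\bs,\bg)\leq C_A\sum_{\bet\geq\bxi}\exp\Big\{-\sum_iq_i\max(\xi_i^+,\xi_i^-)-\sum_j(\nu_{j,A}+1)(\eta_j-\xi_j)\Big\}\,V(e^{\bet}).
\]
By Lemma \ref{Volume}, $V(e^{\bet})\leq C\Omega(e^{\bet+k_0})$ for a fixed integer $k_0\geq\log K_0$. The shift $(\bxi,\bet)\mapsto(\bxi+k_0,\bet+k_0)$ permutes the integer pairs with $\bet\geq\bxi$. It changes the terms of $\Psi_A$ other than (\ref{Lattice}) by a bounded amount. Summing over the cells with (\ref{Mass}), we find that for every $A>0$,
\begin{equation}\label{Sum}
m(\y)\leq C_A\sum_{\bxi}\sum_{\bet\geq\bxi}\exp\{-\Psi_A(\bxi,\bet)\}.
\end{equation}

\emph{Step 4: reduction to test pairs.} For integers $z$ and $l\geq1$, put $z^{(l)}=\operatorname{sign}(z){\bf 1}(|z|\geq l)$, so that $z=\sum_lz^{(l)}$. The map $z\mapsto z^{(l)}$ is odd and non-decreasing. Applied coordinatewise, it sends an integer pair with $\bet\geq\bxi$ to a test pair. We claim that
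\begin{equation}\label{Additive}
\Psi_A(\bxi,\bet)=\sum_{l\geq1}\Psi_A(\bxi^{(l)},\bet^{(l)}).
\end{equation}
For the term (\ref{Lattice}) this holds because $\eta_j^{(l)}=1$ means $\eta_j\geq l$, and $\eta_j^{(l)}\geq0$ means $\eta_j>-l$. For the other terms, note that
\begin{gather*}
(z-z')_+=\max(z,z')-z',\qquad(-z-z')_+=\max(-z,z')-z',\\
\{-\max(z,z')\}_+=\max(z,z',0)-\max(z,z').
\end{gather*}
Thus these terms are linear combinations of coordinates and of maxima of some of the numbers $0,\pm\xi_i^+,\pm\xi_i^-$. An odd non-decreasing map commutes with changes of sign and with maxima, which proves (\ref{Additive}).

\emph{Step 5: sufficiency.} First consider a test pair with $\bxi={\bf 0}$ and $\bet\neq{\bf 0}$, and let $T=\{j:\eta_j=1\}$. The injective linear map $\bt\mapsto(-{\bf X}\bm\beta-{\bf Zu},{\bf u})$ sends $F_{\bf 0}(T)$ into a coordinate subspace of dimension at most $|T|$. Hence
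\begin{equation}\label{Zero}
\Psi({\bf 0},\bet)\geq\sum_{j\in T}(\nu_j+1)-|T|>0 .
\end{equation}
Under the condition of the theorem, $\Psi$ is therefore positive on all nonzero test pairs. There are finitely many of them, and $\Psi_A\uparrow\Psi$ as $A\to\infty$. So there are $A,\delta>0$ such that $\Psi_A\geq\delta$ on all of them. Since $\Psi_A({\bf 0},{\bf 0})=0$, (\ref{Additive}) gives $\Psi_A(\bxi,\bet)\geq\delta\|(\bxi,\bet)\|_\infty$ for every integer pair with $\bet\geq\bxi$. The series (\ref{Sum}) converges.\hfill$\square$

\subsection*{Proof of Remark \ref{RemM}}

The proof of sufficiency uses only the upper bounds in (\ref{TwoScale}). Since $w_i^\pm\leq H_i\asymp1$, these remain true when $w_i^\pm$ is replaced by $1$. For necessity, restrict $\pi_i$ to a set of positive mass on which $w_i^\pm\geq\epsilon$ for some $\epsilon>0$. On this set (\ref{TwoScale}) holds with $w_i^\pm$ replaced by $\epsilon$. In both cases the new $\rho_i$ equals $1$ and the prior is finite, so (A2) holds with $c_i^\pm=\infty$.\hfill$\square$

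\subsection*{Proof of Theorem \ref{ThInt}}

Let ${\mathcal S}=\{\bs:\sigma_i\geq1\text{ whenever }b_i>0\}$ and $\alpha=n+q+2\sum_{i=0}^ra_i$. For $K>0$, the substitution $\bs'=K\bs$ gives
\begin{equation}\label{Scaling}
\int{\bf 1}(K\bs\in{\mathcal S})\,\Omega(K{\bf x})\prod_{i=0}^rh_i^{-q_i}\sigma_i^{-2a_i-1}d\sigma_i\,\pi_i(d\gamma_i)=K^{\alpha}{\mathcal I}.
\end{equation}
By (\ref{Joint}) and Lemma \ref{Volume}, $L\geq c_*V({\bf x})\prod_ih_i^{-q_i}\geq c_*\Omega({\bf x}/K_0)\prod_ih_i^{-q_i}$. The factor $\prod_i\exp(-b_i/\sigma_i^2)$ is bounded away from zero when $\bs/K_0\in{\mathcal S}$. So (\ref{Scaling}) with $K=1/K_0$ gives $m(\y)\geq c_*{\mathcal I}$.

Conversely, let $U$ be the largest of the numbers $1$, $\ell_j(\bt)/x_j$ for $j\in E$, and $1/\sigma_i$ for $b_i>0$. Fix $A>\max(\alpha,0)$. By (\ref{Joint}),
\[
f(\bt\vert\bs,\bg)\prod_ih_i^{q_i}\exp(-b_i/\sigma_i^2)\leq CU^{-A}=CA\int_1^\infty{\bf 1}(U\leq z)\,z^{-A-1}dz .
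\]
If $U\leq z$, then $\bt\in P(z{\bf x})$ and $K_0z\bs\in{\mathcal S}$. Integrate over $\bt$, use $V(z{\bf x})\leq C\Omega(K_0z{\bf x})$, and apply (\ref{Scaling}) with $K=K_0z$. This gives $m(\y)\leq C{\mathcal I}\int_1^\infty z^{\alpha-A-1}dz$, and the last integral is finite.\hfill$\square$

\subsection*{Proof of Theorem \ref{ThTPN}}

We apply Theorem \ref{ThInt} with $x_0^\pm=h_0=\sigma_0$, and call its integrand $\Lambda$. Only $\sigma_0\geq1$ contributes. If $b_0>0$ this holds by the definition of $\mu_0$, and if $\text{SSE}>0$ then $F_{\y}(T_1)$ is empty for $\sigma_0<1$. For $I\subseteq\{0,\dots,r\}$ with $0\in I$, put $t_I=n-p$. Then (b) and (c) together say that
\[
\omega(I)=t_I+2\sum_{i\in I}a_i>0\qquad\text{for all nonempty }I\subseteq\{0,\dots,r\}.
\]

Let $I_s=\{i\geq1:h_i\geq s\}$ and $q(s)=\sum_{i\in I_s}q_i$. For $s\leq\sigma_0$ the residuals are unconstrained, so $D_{\y}(T_s)=D_{\bf 0}(T_s)=p+q(s)$. Moreover $\sum_{i\geq1}q_i\log h_i=\int_1^\infty q(s)\,ds/s-\int_0^1\{q-q(s)\}\,ds/s$. Hence
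\begin{equation}\label{Lambda}
\Lambda=\sigma_0^{p-n}\exp\Big\{-\int_{\sigma_0}^\infty\big[q(s)-D_{\bf 0}(T_s)\big]\frac{ds}s\Big\}.
\end{equation}
For $s>\sigma_0$, the cone $F_{\bf 0}(T_s)$ lies in the space defined by ${\bf X}\bm\beta+{\bf Zu}={\bf 0}$ and ${\bf u}_i={\bf 0}$ for $i\notin I_s$. That space has dimension $q(s)-t_{I_s}$. So the bracket in (\ref{Lambda}) lies between $t_{I_s}$ and $q$. It equals $t_{I_s}$ unless $s$ lies between $x_i^+$ and $x_i^-$ for some $i$.

For $i\geq1$ let $M_i(s)=\mu_i(h_i\leq s)$, and integrate first over $\sigma_i\leq s/H_i$. The inner integral is infinite if (a) fails for $i$. If $a_i<0$, it differs from $(s/H_i)^{-2a_i}/(-2a_i)$ by a bounded amount. If $a_i=0<b_i$, it equals $\{\log(s/H_i)\}_+$. If $a_i,b_i>0$, the measure $\mu_i$ is finite. Thus (a) and (d) hold if and only if all the $M_i(1)$ are finite. In that case, for $a_i\leq0$ and any $\delta>0$,
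\begin{equation}\label{Growth}
M_i(s)\leq C_\delta\,s^{-2a_i+\delta},\qquad s\geq1 .
\end{equation}

\emph{Necessity.} Suppose that ${\mathcal I}<\infty$. Choose $B\geq1$ such that all the sets $\Gamma_i'=\{\gamma:1/B\leq w_i^\pm(\gamma)\leq B\}$ have positive mass, so that $M_i(2B)>0$. When $2B\leq\sigma_0\leq4B$ and $h_i\leq2B$ for all $i\geq1$, we have $\Lambda=\sigma_0^{p-n}$. Hence every $M_i(2B)$ is finite, and (a) and (d) follow.

Now fix a nonempty $I\subseteq\{0,\dots,r\}$. For $k\geq1$, consider the set where $\gamma_i\in\Gamma_i'$ for all $i$, $\sigma_i\in[e^k,e^{k+1})$ for $i\in I$, and $\sigma_i\in[1,e)$ for $i\notin I$. On this set $\Lambda\asymp e^{-kt_I}$ by (\ref{Lambda}), so its contribution to ${\mathcal I}$ is of order $e^{-k\omega(I)}$. These sets are disjoint, and therefore $\omega(I)>0$.

\emph{Sufficiency.} Let $N=\{0\}\cup\{i\geq1:a_i\leq0\}$. For $i\in N$ put $k_i=\lfloor(\log h_i)_+\rfloor$, and let $N_l=\{i\in N:k_i\geq l\}$. Since $t_I$ increases with $I$, (\ref{Lambda}) gives $\Lambda\leq\exp(-\sum_{l\geq1}t_{N_l})$. The measures $\mu_i$ with $i\notin N$ are finite and can be integrated out. For $i\in N$, the set where $k_i$ takes a given value has $\mu_i$-mass at most $C_\delta\exp\{-(2a_i-\delta)k_i\}$. This follows from (\ref{Growth}) for $i\geq1$, and directly for $i=0$ on $\sigma_0\geq1$. Consequently
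\[
{\mathcal I}\leq C_\delta\sum_{(k_i)_{i\in N}}\exp\Big\{-\sum_{l=1}^{\max_ik_i}\big[\omega(N_l)-\delta|N_l|\big]\Big\}.
\]
For small $\delta$ every bracket exceeds a fixed positive number, and the series converges.\hfill$\square$

\subsection*{Proof of Corollary \ref{CorSigns}}

Consider a test pair with finite exponent. Then $\bxi_0$ is $(0,0)$ or $(1,1)$, because $2b_0+\text{SSE}>0$ excludes $(-1,-1)$, and $\eta_j=\xi_j$ for the residuals. Up to an interchange of the two signs, $\bxi_1$ is one of $(0,0)$, $(1,1)$, $(1,0)$ and $(1,-1)$. The corresponding values of $\psi_1$ are $0$, $2a_1$, $a_1+c_1^+$ and $2c_1^+$. The interchange replaces $c_1^+$ by $c_1^-$ and preserves the dimensions $d_J$. In all cases the term $D_{\y}$ in (\ref{Psi}) equals $d$.

If $\bxi_0=(1,1)$, the minimum of $\Psi$ over $\bet$ is $n-p+2a_0+\psi_1(\bxi_1)$. This gives the third condition. If $\bxi_0=(0,0)$, then $\bxi_1=(1,1)$ gives $\Psi=t+2a_1$. In the two remaining cases, let $J$ be the set of $k$ such that $\eta_{(1,k,-)}=1$, so that the term $D_{\bf 0}$ equals $d_J$. For $\bxi_1=(1,-1)$ the minimum of $\Psi$ is $\kappa+2c_1^+$. For $\bxi_1=(1,0)$, the inequality $q-d_J\geq t$ gives
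\[
\Psi=q-d_J+(\nu+1)|J|+a_1+c_1^+\geq\tfrac12(t+2a_1)+\tfrac12(\kappa+2c_1^+),
\]
so this case adds no condition.\hfill$\square$

\subsection*{Proof of Remark \ref{RemOpen}}

Here $c_0^\pm=1$, and a finite exponent requires $\eta_j=\xi_j$ for all $j$ and $\xi_1^+=\xi_1^-=\xi_1$. Suppose that all the observations are positive. The residuals are then positive for $\bt$ near ${\bf 0}$. The choice $\bxi_0=(0,-1)$, $\xi_1=0$ has $\psi_0=0$, $D_{\bf 0}=0$ and $D_{\y}=d$, so $\Psi=0$.

In the second case, $\varepsilon_{11}+\varepsilon_{13}>0>\varepsilon_{12}+\varepsilon_{14}$ for every $\bt$. Hence $\Psi=\infty$ if $\bxi_0$ has an entry $-1$. Otherwise $d-D_{\y}=q{\bf 1}(\xi_1=-1)$. If $\bxi_0={\bf 0}$, the values $\xi_1=1$ and $\xi_1=-1$ give $\Psi=q-2$ and $\Psi=1$. If $\bxi_0\neq{\bf 0}$, then $\psi_0=2$ and $D_{\bf 0}\leq1+q{\bf 1}(\xi_1=1)$, so $\Psi\geq n+1-\xi_1>0$.\hfill$\square$

\subsection*{Proof of Corollary \ref{CorTies}}

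By Remark \ref{RemM}, we need only consider pairs with $\xi_i^+=\xi_i^-=\xi_i$, and with $\eta_j=\xi_j$ for the random effects. For these, $\Psi(\bxi,\bet)=\Psi(\bxi\vee0,\bet\vee0)+\Psi(\bxi\wedge0,\bet\wedge0)$, where maxima and minima are coordinatewise. In view of (\ref{Zero}), it suffices to check non-negative and non-positive pairs.

For a non-negative pair, each residual with some $\eta_j>\xi_j$ costs at least $\nu+1$. It relaxes one of the linear equations that define $F_{\bf 0}$, and relaxing $k$ equations raises the dimension by at most $k$. So the minimum is at $\eta_j=\xi_j$. The values for $(\xi_0,\xi_1)=(0,1),(1,0),(1,1)$ are $q-2$, $n-1$ and $n-2$. They are all positive if and only if $q\geq3$.

Among the non-positive pairs, $(\xi_0,\xi_1)=(0,-1)$ gives $\Psi=1$. When $\xi_0=-1$, let $S$ be the set of observations for which both entries of $\bet$ equal $-1$. Their residuals are forced to vanish.

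Suppose that $\xi_1=0$ and that $S$ meets $q'$ groups. A finite exponent requires the observations in $S$ to be tied within each group, and then
\[
\Psi\geq-n+(\nu+1)(n-|S|)+q' .
\]
The right-hand side is smallest when $S$ consists of a largest tied set from every group. Equality holds for that $S$ if $\bet$ allows each of the other residuals only its actual sign. The minimum is therefore $\nu(n-n^*)-n^*+q$.

If $\xi_1=-1$, then ${\bf u}={\bf 0}$ is forced, all the observations in $S$ must be equal, and
\[
\Psi\geq-n+1+(\nu+1)(n-|S|)+{\bf 1}(S\neq\emptyset).
\]
The same argument gives the minimum $\nu(n-n^\circ)-n^\circ+2$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Arellano-Valle et al.(2005)]{AGQ05} Arellano-Valle, R. B., G\'omez, H. W. and Quintana, F. A. (2005). Statistical inference for a general class of asymmetric distributions. \emph{Journal of Statistical Planning and Inference} 128, 427--443.

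\bibitem[Azzalini(1985)]{A85} Azzalini, A. (1985). A class of distributions which includes the normal ones. \emph{Scandinavian Journal of Statistics} 12, 171--178.

\bibitem[Azzalini and Capitanio(2003)]{AC03} Azzalini, A. and Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. \emph{Journal of the Royal Statistical Society B} 65, 367--389.

\bibitem[de la Cruz and Humeniy(2026)]{CH26} de la Cruz, R. and Humeniy, N. (2026). Geometric ergodicity of the Gibbs sampler for linear mixed models with heavy-tailed errors and random effects. arXiv:2612.02663.

\bibitem[Fern\'andez et al.(1997)]{FOS97} Fern\'andez, C., Osiewalski, J. and Steel, M. F. J. (1997). On the use of panel data in stochastic frontier models with improper priors. \emph{Journal of Econometrics} 79, 169--193.

\bibitem[Fern\'andez and Steel(1998)]{FS98} Fern\'andez, C. and Steel, M. F. J. (1998). On Bayesian modeling of fat tails and skewness. \emph{Journal of the American Statistical Association} 93, 359--371.

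\bibitem[Fern\'andez and Steel(1999)]{FS99} Fern\'andez, C. and Steel, M. F. J. (1999). On the dangers of modelling through continuous distributions: a Bayesian perspective. In \emph{Bayesian Statistics 6}. Oxford University Press.

\bibitem[Hepp(1966)]{H66} Hepp, K. (1966). Proof of the Bogoliubov--Parasiuk theorem on renormalization. \emph{Communications in Mathematical Physics} 2, 301--326.

\bibitem[Hobert and Casella(1996)]{HC96} Hobert, J. P. and Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. \emph{Journal of the American Statistical Association} 91, 1461--1473.

\bibitem[Hoffman(1952)]{H52} Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49, 263--265.

\bibitem[Lov\'asz(1983)]{L83} Lov\'asz, L. (1983). Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, 235--257. Springer.

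\bibitem[Mudholkar and Hutson(2000)]{MH00} Mudholkar, G. S. and Hutson, A. D. (2000). The epsilon-skew-normal distribution for analyzing near-normal data. \emph{Journal of Statistical Planning and Inference} 83, 291--309.

\bibitem[Rao and Roy(2023)]{RR23} Rao, Y. and Roy, V. (2023). Necessary and sufficient conditions for posterior propriety for generalized linear mixed models. arXiv:2302.00665.

\bibitem[Rom\'an and Hobert(2012)]{RH12} Rom\'an, J. C. and Hobert, J. P. (2012). Convergence analysis of the Gibbs sampler for Bayesian general linear mixed models with improper priors. \emph{Annals of Statistics} 40, 2823--2849.

\bibitem[Rubio(2015)]{R15} Rubio, F. J. (2015). On the propriety of the posterior of hierarchical linear mixed models with flexible random effects distributions. \emph{Statistics \& Probability Letters} 96, 154--161. arXiv:1409.6447.

\bibitem[Rubio and Genton(2016)]{RG16} Rubio, F. J. and Genton, M. G. (2016). Bayesian linear regression with skew-symmetric error distributions with applications to survival analysis. \emph{Statistics in Medicine} 35, 2441--2454.

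\bibitem[Rubio and Steel(2014)]{RS14} Rubio, F. J. and Steel, M. F. J. (2014). Inference in two-piece location-scale models with Jeffreys priors. \emph{Bayesian Analysis} 9, 1--22.

\bibitem[Rubio and Steel(2018)]{RS18} Rubio, F. J. and Steel, M. F. J. (2018). Flexible linear mixed models with improper priors for longitudinal and survival data. \emph{Electronic Journal of Statistics} 12, 572--598.

\bibitem[Rubio and Yu(2017)]{RY17} Rubio, F. J. and Yu, K. (2017). Flexible objective Bayesian linear regression with applications in survival analysis. \emph{Journal of Applied Statistics} 44, 798--810.

\bibitem[Sun et al.(2001)]{S01} Sun, D., Tsutakawa, R. K. and He, Z. (2001). Propriety of posteriors with improper priors in hierarchical linear mixed models. \emph{Statistica Sinica} 11, 77--95.

\bibitem[Weinberg(1960)]{W60} Weinberg, S. (1960). High-energy behavior in quantum field theory. \emph{Physical Review} 118, 838--849.

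\end{thebibliography}

\end{document}
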